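# On the Jacobian Spectrum of Deep Neural Networks: The Case of Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a deep neural network is a product of random weight matrices and of diagonal matrices that are functions of the weights. The mean field formula for its singular values ignores this dependence, and it has been justified for an input chosen independently of the weights. We ask how large the error of the formula becomes when the diagonal matrices depend on the weights in the worst possible way. Consider networks of width $n$ and any fixed depth, with i.i.d. weights from a class containing the Gaussian, uniform and truncated Gaussian laws. We prove that the worst error in the Kolmogorov distance is of exact order $n^{-1/2}\log n$. If the weights only have finite variance, the worst error still tends to zero. Hence the formula holds simultaneously for all inputs, biases and activation functions.

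## 1 Introduction

A fully connected network of depth $L$ and width $n$ transforms an input $x^0\in\mathbb R^n$ by the rule
$$y^l=W^lx^{l-1}+b^l,\qquad x^l_j=\varphi(y^l_j),\qquad l=1,\dots,L.\tag{1.1}$$
We take $W^l=n^{-1/2}X^l$. The $X^l$ are the $n\times n$ corners of independent infinite arrays of i.i.d. copies of a real random variable $X$ with
$$\mathbf E X=0,\qquad \mathbf E X^2=1.\tag{1.2}$$
The Jacobian $\partial x^L/\partial x^0$ and its Gram matrix are
$$J=D^LW^L\cdots D^1W^1,\qquad M=JJ^T,\tag{1.3}$$
where $D^l=\operatorname{diag}(\varphi'(y^l_j))$.

Write $\nu_B$ for the Normalized Counting Measure (NCM) of the eigenvalues of $B$, and put $K^l=D^l(D^l)^T$. The *mean field formula* of Pennington, Schoenholz and Ganguli [1] approximates $\nu_M$ by
$$\nu^{\rm mf}_D=\nu_{K^L}\boxtimes\nu_{MP}\boxtimes\cdots\boxtimes\nu_{K^1}\boxtimes\nu_{MP}.\tag{1.4}$$
Here $\boxtimes$ is the free multiplicative convolution and $\nu_{MP}$ is the Marchenko–Pastur law on $[0,4]$.

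The classical theorems give (1.4) when the $D^l$ are independent of the weights, which is false in (1.1). This obstacle was overcome by Pastur [2] and Yang [4] for Gaussian weights, and by Pastur and Slavin [3] for i.i.d. weights with four moments. In the notation of [3], the measure (1.4) is $\nu_{K^L}\diamond\cdots\diamond\nu_{K^1}\diamond\delta_1$. See also [5] for orthogonal weights and [6] for a combinatorial approach.

All these works fix the input before the weights are drawn, and they use the particular way in which $D^l$ arises. Remark 3.2 of [3] observes that other forms of dependence are allowed, as long as the entries of $K^l$ remain independent. The difficulty of obtaining statements uniform in the input by random matrix methods is pointed out in [7], where the norm of the output is bounded uniformly by Gaussian comparison.

This suggests the question of the present paper: *how many eigenvalues can the dependence displace if it is not restricted at all?*

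Call a square matrix *$d$-block* if its index set can be partitioned into sets of size at most $d$ so that all entries joining different sets vanish. Let $\varrho$ be the Kolmogorov distance and set
$$\Delta_{n,d}=\sup_{D^1,\dots,D^L}\varrho(\nu_M,\nu^{\rm mf}_D),\qquad \Delta_n=\Delta_{n,1}.\tag{1.5}$$
The supremum is taken for each realization of the weights, over all real $d$-block matrices, with no bound on their norms. For the exact order of $\Delta_n$ we assume, in addition to (1.2), that
$$X\overset{\rm law}=\psi(\gamma),\quad \gamma\text{ standard Gaussian},\quad \psi\text{ nondecreasing and Lipschitz}.\tag{1.6}$$
The Gaussian, uniform and truncated Gaussian initializations satisfy (1.6).

We prove that under (1.6) the number $n\Delta_n$ of displaced eigenvalues is of order $\sqrt n\log n$, and that $\Delta_n\to0$ under (1.2) alone. For comparison, if $L=1$ and $D^1$ is deterministic and regular, then the error in the eigenvalue count away from the origin is at most $n^{o(1)}$ [9].

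The closest earlier result we know is the uniform asymptotic freeness lemma of Jekel and Kunnawalkam Elayavalli [8, Lemma 2.10]. It concerns limits of moments of Haar unitaries and norm-bounded matrices taken from sets of small metric entropy. Our upper bound shares with it the principle of playing concentration against entropy. Two further ideas are borrowed: the representation of non-Gaussian entries by martingales with bounded diffusion coefficient, from von Soosten and Warzel [10], and the interpolation between a random matrix and its free counterpart, from Bandeira, Boedihardjo and van Handel [11]. For the lower bound we let $D^L$ diffuse together with the weights so as to gain order $\sqrt n$ on each of order $\log n$ spectral scales. This is similar in spirit to the incremental optimization of spin glasses [12, 13].

Section 2 reduces the problem to two theorems on the inertia of block matrices. They are proved in Sections 3 and 4. The depth $L$ is fixed, $n$ is large, and the positive constants $c,C$ depend only on $L$ and $\psi$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

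## 2 Main Result and its Proof

Let $N=2Ln$ and write vectors of $\mathbb R^N$ as $(u_1,v_1,\dots,u_L,v_L)$ with components in $\mathbb R^n$. Let $I_a$ and $P_a$, $a=1,\dots,2L$, be the index set of the $a$th component and the projection on it. Pair the components by $(2l-1)'=2l$ and $(2l)'=2l-1$. Denote by $H=H(W)$ the symmetric matrix of the form $2\sum_l(v_l,W^lu_l)$.

We also need the free version of $H$. Let $(\mathcal A,\tau)$ be a tracial von Neumann algebra containing $*$-free standard circular elements $c^l_{jk}$. Put
$$\mathcal C^l=n^{-1/2}(c^l_{jk})_{j,k=1}^n,\qquad S=H(\mathcal C)\in M_N(\mathcal A),$$
with adjoints in place of transposes. We use the following standard facts [14, 15].

- The $\mathcal C^l$ are circular, of norm 2, and $*$-free from each other and from $M_n(\mathbb C)$.
- If $c$ is circular and $*$-free from an algebra containing $b\ge0$, then $cbc^*$ is free from that algebra and has distribution $\nu_b\boxtimes\nu_{MP}$.

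By induction on $L$, (1.4) is the distribution of the operator obtained from $M$ by replacing each $W^l$ with $\mathcal C^l$.

Let $\theta$ be the Heaviside function with $\theta(0)=1/2$. For self-adjoint $B\in M_N(\mathcal A)$ set $\operatorname{ind}B=(\operatorname{Tr}\otimes\tau)\theta(B)$. By Sylvester's law of inertia, which holds in finite von Neumann algebras, this number is unchanged by invertible congruences. For a real symmetric $A$ define
$$\delta_n(A)=\operatorname{ind}(A+H)-\operatorname{ind}(A+S).$$

**Theorem 2.1.** *The following hold with probability 1.*

*(i) Assume (1.2) and (1.6). For all large $n$, all $d\le n/4$ and all real symmetric $d$-block matrices $A$,*
$$|\delta_n(A)|\le C\sqrt{nd}\,\log(n/d).$$

*(ii) Assume only (1.2), and let $d_n=o(n)$. Then $\delta_n(A)=o(n)$ uniformly over real symmetric $d_n$-block matrices $A$.*

For invertible $D^1,\dots,D^L$ and $E>0$, let $A(D,E)$ be the matrix of the form
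$$-\|u_1\|^2-2\sum_{l<L}\big(v_l,(D^l)^{-1}u_{l+1}\big)-E\|(D^L)^{-T}v_L\|^2.\tag{2.1}$$
For $z\in\mathbb C^{I_{2L}}$ put
$$A_z=A\big((\mathbf 1,\dots,\mathbf 1),E_0\big)-\sum_{i\in I_{2L}}z_ie_ie_i^T,\qquad E_0=\Big(2\sin\frac{\pi}{4L+2}\Big)^{-1}\ge1.\tag{2.2}$$

**Theorem 2.2.** *Assume (1.2) and (1.6). With probability 1, for all large $n$ there is a real vector $x$ such that $\max_i|x_i|\le2n^{-1/500}$ and $\delta_n(A_x)\ge c\sqrt n\log n$.*

These two theorems give the answer to our question.

**Theorem 2.3.** *Fix $L\ge1$. The following hold with probability 1.*

*(i) Under (1.2) and (1.6), for all large $n$,*
$$c\,\frac{\log n}{\sqrt n}\le\Delta_n\le C\,\frac{\log n}{\sqrt n}.\tag{2.3}$$
*The lower bound is attained with $D^1=\dots=D^{L-1}=\mathbf 1$ and $\|D^L-\mathbf 1\|\le2n^{-1/500}$. Moreover, $\Delta_{n,d}\le C\sqrt{d/n}\,\log(2n/d)$ for all $d\le n$.*

*(ii) Under (1.2) alone, $\Delta_{n,d_n}\to0$ if $d_n=o(n)$.*

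**Proof.** Suppose first that the $D^l$ are invertible. Introduce the variables
$$v=(D^L)^{-T}v_L,\qquad w_l=W^lu_l-(D^l)^{-1}u_{l+1},\quad l<L.$$
Then $D^LW^Lu_L=Ju_1-\sum_{l<L}B_lw_l$, where $B_l=D^LW^L\cdots W^{l+1}D^l$. The form of $A(D,E)+H$ becomes
$$-\|u_1-J^Tv\|^2+(v,(M-E)v)+2\sum_{l<L}(v_l-B_l^Tv,w_l).$$
All substitutions are invertible, so the index is $(L-1)n+\operatorname{Tr}\theta(M-E)$. The same computation applies to $S$. Therefore
$$\delta_n(A(D,E))=n\int\theta(\lambda-E)\,(\nu_M-\nu_D^{\rm mf})(d\lambda).\tag{2.4}$$
The supremum over $E>0$ of the modulus of the right side is $n\varrho(\nu_M,\nu^{\rm mf}_D)$.

If the $D^l$ are $d$-block, then $A(D,E)$ is $2d$-block, and Theorem 2.1 gives the upper bounds. For $2d>n/4$ the bound in (i) is trivial. For singular $D^l$, use $D^l+s\mathbf 1$ and let $s\to0$: both measures are weakly continuous in $D$, and $\varrho$ is weakly lower semicontinuous.

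Finally, $A_x=A(D,E_0)$ for $D^l=\mathbf 1$, $l<L$, and $D^L=\operatorname{diag}((1+x_i/E_0)^{-1/2})$. Thus Theorem 2.2 and (2.4) give the lower bound. ∎

**Corollary 2.4.** *For the network (1.1), under (1.2), $\varrho(\nu_M,\nu_D^{\rm mf})\to0$ with probability 1, uniformly in the input, the biases and the activation function.*

*Assume also (1.6), and let $\varphi$ be continuously differentiable and not affine. Then the supremum of this distance over the biases obeys both bounds in (2.3), for any input. If $L=1$, so does the supremum over the inputs, for any bias.*

**Proof.** The upper bounds are special cases of Theorem 2.3. The range of $\varphi'$ contains a neighborhood of some $a\ne0$, and multiplying all $D^l$ by $a$ does not change the distance. Hence the matrices of Theorem 2.3 (i), multiplied by $a$, come from suitable vectors $y^l$, and the biases can produce any $y^l$. For $L=1$ the input can do so too, since a square matrix with i.i.d. centered subgaussian entries of variance 1 is singular with exponentially small probability [17]. ∎

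**Remark 2.5.** (i) The measures $\nu_{K^l}$ in (1.4) are the actual NCMs and do depend on the input. If $\varphi'$ is bounded and they converge, then $\nu_M$ converges by continuity of $\boxtimes$. Thus the spectral part of [3, Theorem 2.5] requires neither the fourth moment, nor continuity of $\varphi'$, nor any condition on the input.

(ii) The condition $d_n=o(n)$ cannot be relaxed. Let $L=1$ and $d/n\to\alpha>0$. The $d\times d$ corner of $W^1(W^1)^T$ has an atomless limiting NCM. Take for $D^1$ the projection on its top $\lfloor d/2\rfloor$ eigenvectors, or on its bottom $\lfloor d/2\rfloor$ eigenvectors. Both choices give the same measure (1.4), while the two measures $\nu_M$ are at distance at least $\alpha/2-o(1)$. Hence $\liminf\Delta_{n,d}\ge\alpha/4$.

(iii) A finite fourth moment does not suffice for (2.3). Let $L=2$ and $\mathbf P\{|X|>x\}\asymp x^{-p}$ with $4<p<6$. Fix $1/2<\alpha<4/(p+2)$, and put $s=\lfloor n^\alpha\rfloor$ and $b=\sqrt s\log n$.

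Scan the rows of $X^2$ in turn, stopping in each at the first entry of modulus above $b$ in a column not yet used. Since $\min(n,n^2b^{-p})/s\to\infty$, we find $s$ such entries with probability tending to 1. They form the diagonal of an $s\times s$ submatrix, whose other entries have conditional second moments at most 1. By Markov's inequality, all but $o(s)$ singular values of this submatrix exceed $b/2$.

Let $D^2$ and $D^1$ project on its rows and columns. The matrix $D^1$ is independent of $W^1$ and $s=o(n)$, so $D^1W^1$ has $s-o(s)$ singular values above $1/2$. Hence $M$ has $s-o(s)$ eigenvalues above $b^2/16n$. But $\nu_D^{\rm mf}$ is supported in $[0,16s/n]$, because $\|D^2\mathcal C^2D^1\|=2\sqrt{s/n}$. Thus $\Delta_n\ge n^{\alpha-1}/2$ with probability tending to 1.

We do not know whether (2.3) holds for weights taking the values $\pm1$.

## 3 Proof of Theorem 2.1

We first collect the properties of the free model. For a complex symmetric $N\times N$ matrix $B$ with $\Im B<0$ and for $0\le r\le1$, put
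$$\mathcal G=(B+\sqrt rS)^{-1},\qquad G=G(B,r)=(\mathrm{id}\otimes\tau)\mathcal G,\qquad m_a=n^{-1}\operatorname{Tr}P_aG,$$
$$Q_a=(\mathrm{id}\otimes\tau)(\mathcal GP_a\mathcal G),\qquad F(B,r)=(\operatorname{Tr}\otimes\tau)\log(B+\sqrt rS),$$
with the principal branch of the logarithm. Let $\partial_U$ be the derivative in $B$ in a symmetric direction $U$.

**Proposition 3.1.** *(i) $G$ is the unique matrix with $\Im G>0$ that satisfies*
$$G^{-1}=B-r\sum_am_{a'}P_a.\tag{3.1}$$
*In particular, $G$ is symmetric and*
$$\Im G=G^*\Big(-\Im B+r\sum_a\Im m_{a'}\,P_a\Big)G.\tag{3.2}$$

*(ii) $F$ is holomorphic in $B$ and smooth in $r\in[0,1]$, and*
$$\partial_UF=\operatorname{Tr}GU,\qquad \partial_rF=-n\sum_lm_{2l-1}m_{2l},\tag{3.3}$$
$$\partial_UG=-GUG+r\sum_a(\partial_Um_{a'})\,GP_aG,\qquad\partial_Um_a=-n^{-1}\operatorname{Tr}UQ_a.\tag{3.4}$$

*(iii) If $\Im B\le-\eta<0$, then*
$$\|P_{a'}GP_a\|_2^2\le\frac n{r+\eta^2},\qquad\|P_aGP_a\|_2\,\|P_{a'}GP_{a'}\|_2\le\frac n{r+\eta^2},\tag{3.5}$$
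$$r\,\Im m_a\,\Im m_{a'}\le1,\qquad\max\big(\|Q_a\|_2^2,\|GP_aG\|_2^2\big)\le n\eta^{-3}\,\Im m_a.\tag{3.6}$$

**Proof.** The operator $S$ is an $M_N(\mathbb C)$-valued semicircular element with covariance $G\mapsto\sum_am_{a'}P_a$. Equation (3.1) is the standard equation for its Cauchy transform [15, Chapter 9], and uniqueness is proved in [16].

The function $F$ is analytic and even in $\sqrt r$, hence smooth in $r$. We have $2r\,\partial_rF=\operatorname{Tr}(\mathbf 1-BG)$, so (3.1) gives (3.3). Differentiating (3.1) and the definition of $m_a$ gives (3.4).

Write $y_a=\Im m_a\in(0,1/\eta]$. By (3.2),
$$ny_a\ge\sum_b(\eta+ry_{b'})\|P_bGP_a\|_2^2.$$
The term $b=a'$ gives the first bound in (3.5), since $y_a/(\eta+ry_a)\le1/(r+\eta^2)$. Keeping the term $b=a$ and multiplying by the same inequality for $a'$ gives the second. The term $b=a$ and $\|P_aGP_a\|_2^2\ge ny_a^2$ give $ry_ay_{a'}\le1$. The last bound follows from $\|\mathcal G\|\le1/\eta$, $\eta\,\mathcal G^*\mathcal G\le\Im\mathcal G$, and the same inequalities for $G$. ∎

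**Proof of Theorem 2.1.** The plan is to grow the weights as martingales while the free part $\sqrt rS$ shrinks to zero, and to show that $F$ hardly changes. Steps 1–4 assume (1.6).

*Step 1. The weights as martingales.* For a Brownian motion $\beta$, Clark's formula gives
$$\psi(\beta(1))=\int_0^1\phi_t\,d\beta(t),\qquad\phi_t=\mathbf E\{\psi'(\beta(1))\mid\mathcal F_t\}.$$
Here $0\le\phi_t\le C$, $\mathbf E\phi_t^2\ge(\mathbf E\psi'(\gamma))^2>0$ and $\int_0^1\mathbf E\phi_t^2\,dt=1$.

Label the weights by the pairs $(j,k)\in\mathcal E=\bigcup_lI_{2l}\times I_{2l-1}$. After the deterministic time change $t\mapsto\int_0^t\mathbf E\phi_s^2ds$, they are the values at $t=1$ of i.i.d. martingales with
$$dX_{jk}=\sigma_{jk}^{1/2}d\beta_{jk},\qquad X_{jk}(0)=0,\qquad0\le\sigma_{jk}(t)\le C,\qquad\mathbf E\sigma_{jk}(t)=1.$$
Put $U_{jk}=e_je_k^T+e_ke_j^T$ and $H_t=n^{-1/2}\sum_{\mathcal E}X_{jk}(t)U_{jk}$.

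Call $t$ *good* if, in every layer, the $n\times n$ matrix $(\sigma_{jk}(t)-1)$ has norm at most $C_0\sqrt n$. Let $\Omega_n$ be the event that $\sup_t\|H_t\|\le C_0$ and that the times which are not good have measure at most $e^{-n/2}$.

For large $C_0$ we have $\mathbf P(\Omega_n^c)\le Ce^{-n/2}$. Indeed, both norms can be estimated on $1/4$-nets of the unit sphere, of size $9^n$. For $H_t$ use the exponential maximal inequality for martingales. For $\sigma$ use Hoeffding's inequality at a fixed $t$, followed by Fubini's theorem and Markov's inequality. All integrands below are polynomially bounded in $n$, so the times which are not good contribute $o(1)$.

*Step 2. One matrix.* Fix $d\le n/4$ and put
$$\eta=\eta_d=\sqrt{d/n},\qquad k_d=\sqrt{nd}\,\log(n/d).$$
Let $\mathfrak A_d$ be the set of complex symmetric $d$-block matrices with $\Im A\le-\eta$. Write $r=1-t$ and
$$h_t(A)=F(A+H_t,r)-F(A,1),\qquad h_0(A)=0.$$
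By Itô's formula and (3.3)–(3.4), with $G=G(A+H_t,r)$,
$$dh_t=2n^{-1/2}\sum_{\mathcal E}G_{jk}\,dX_{jk}+b_t\,dt,\tag{3.7}$$
$$\begin{aligned}b_t={}&-\frac1n\sum_{\mathcal E}(\sigma_{jk}-1)G_{jj}G_{kk}-\frac1n\sum_{\mathcal E}\sigma_{jk}G_{jk}^2\\&-\frac r{2n^2}\sum_a\sum_{\mathcal E}\sigma_{jk}\operatorname{Tr}(U_{jk}Q_{a'})\operatorname{Tr}(U_{jk}GP_aG).\end{aligned}\tag{3.8}$$
The $-1$ in the first sum comes from $\partial_rF$.

At good times, (3.5)–(3.6) bound the three terms by
$$\frac{C\sqrt n}{r+\eta^2},\qquad\frac C{r+\eta^2},\qquad\frac C{n\eta^3}\le C\sqrt n.$$
Thus $\int_0^1|b_t|\,dt\le Ck_d$ on $\Omega_n$. By (3.5), the real and imaginary parts of the martingale in (3.7) have quadratic variation at most $C\int_0^1(r+\eta^2)^{-1}dr\le C\log(n/d)$. Hence, for $A\in\mathfrak A_d$ and $s>0$,
$$\mathbf P\Big\{\Omega_n,\ \sup_t|h_t(A)|>(C+s)k_d\Big\}\le4\exp\big(-cs^2nd\log(n/d)\big).\tag{3.9}$$

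*Step 3. All matrices.* The set $\mathfrak A_d$ is unbounded, so we parametrize it by $R=A^{-1}$. The condition $\Im A\le-\eta$ becomes $\Im R\ge\eta R^*R$, that is, $\|R-i/2\eta\|\le1/2\eta$. For a fixed partition of the indices the resulting set of matrices $R$ is convex, invertibility being guaranteed by $\Im R>0$.

Use the identity
$$A(A+Y)^{-1}A=A-Y+Y(A+Y)^{-1}Y$$
with $Y=H_t+\sqrt rS$ and with $Y=S$. On $\Omega_n$ it gives
$$\big\|A\big(G(A+H_t,r)-G(A,1)\big)A\big\|\le C/\eta.$$
Since $dA=-A\,dR\,A$, the function $h_t$ is $Cn/\eta$-Lipschitz in $R$ for the operator norm. An $\eta^2$-net therefore approximates it within $Cn\eta\le Ck_d$.

There are at most $N^N$ partitions. For each of them, $R$ lies in a ball of radius $1/\eta$ in a space of real dimension at most $2Nd$. The logarithm of the total size of the nets is thus at most
$$N\log N+2Nd\log(3/\eta^3)\le Cnd\log(n/d).$$
Take $s$ large in (3.9), and sum over the nets and over $d$. We obtain an event $\Omega_n'\subset\Omega_n$, of probability at least $1-Ce^{-n/2}$, on which
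$$|h_t(A)|\le Ck_d\qquad\text{for all }t\in[0,1],\ d\le n/4,\ A\in\mathfrak A_d.\tag{3.10}$$

*Step 4. From logarithms to inertia.* Work on $\Omega_n'$. Let $A$ be real symmetric and $d$-block, and let $y\ge2\eta_d$. Denote by $\mu$ and $\mu^0$ the spectral measures, of mass $N$, of $A+H$ and $A+S$. Put
$$\rho(\lambda)=\frac{y^2}{\lambda^2+y^2},\qquad\chi(\lambda)=\frac12+\frac1\pi\Big(\arctan\frac\lambda y+\frac{\lambda y}{\lambda^2+y^2}\Big).$$
Since $\chi'=2\rho^2/\pi y$, we have $|\theta-\chi|\le\rho$. Consequently
$$|\delta_n(A)|\le\Big|\int\chi\,d(\mu-\mu^0)\Big|+\Big|\int\rho\,d(\mu-\mu^0)\Big|+2\int\rho\,d\mu^0.\tag{3.11}$$
By Lemma 3.2 below we may assume that $\int\rho\,d\mu^0\le4Lny$.

By (3.10), the function
$$f(\zeta)=h_1(A-\zeta)=\int\log(\lambda-\zeta)\,(\mu-\mu^0)(d\lambda)$$
is bounded by $Ck_d$ for $\Im\zeta\ge\eta_d$. Cauchy's estimate gives $y|f'(iy)|\le Ck_d$. The first two integrals in (3.11) are fixed linear combinations of $\Im f(iy)$ and the real and imaginary parts of $yf'(iy)$. Hence
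$$|\delta_n(A)|\le Ck_d+8Lny.$$
The choice $y=2\eta_d$ and the Borel–Cantelli lemma prove (i).

*Step 5. Finite variance.* By the quantile transform we may write $X_{jk}=\psi(\gamma_{jk})$, with $\psi$ nondecreasing and square integrable. Fix $y>0$. Truncation, smoothing and normalization give a function $\tilde\psi$ satisfying (1.2) and (1.6), with $\mathbf E(\psi(\gamma)-\tilde\psi(\gamma))^2\le y^4$. Let $\tilde H$ be the corresponding matrix. By the strong law of large numbers, $\|H-\tilde H\|_2^2\le3Lny^4$ for all large $n$.

The functions $\chi$ and $\rho$ are $1/y$-Lipschitz. By the Hoffman–Wielandt inequality, replacing $H$ with $\tilde H$ changes their integrals in (3.11) by at most $\sqrt N\|H-\tilde H\|_2/y\le3Lny$, whatever $A$ is. Step 4 for $\tilde H$ now gives
$$|\delta_n(A)|\le C(\tilde\psi)\,k_{d_n}+14Lny.$$
Since $k_{d_n}=o(n)$ and $y$ is arbitrary, (ii) follows. ∎

The following lemma removes the need for any bound on $A$ or on the density of $\mu^0$.

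**Lemma 3.2.** *For every real symmetric $A$ and $y>0$ there is a positive diagonal matrix $\Lambda$ such that $\delta_n(\Lambda A\Lambda)=\delta_n(A)$ for all weights, and the spectral measure $\mu^0$ of $\Lambda A\Lambda+S$ satisfies $\int\rho\,d\mu^0\le4Lny$.*

**Proof.** For $s\in\mathbb R^L$ let $\Lambda=\sum_l(e^{s_l/2}P_{2l-1}+e^{-s_l/2}P_{2l})$. Then $\Lambda H\Lambda=H$ and $\Lambda S\Lambda=S$, so $\delta_n$ is unchanged.

Consider $\Phi(s)=\Re F(\Lambda A\Lambda-iy,1)$, which is at least $N\log y$. By (3.1), $\Lambda A\Lambda=G^{-1}+iy+\sum_am_{a'}P_a$. Substituting this into the derivative given by (3.3), we find
$$\partial_{s_l}\Phi=n\,\Re\big[(iy+m_{2l})m_{2l-1}-(iy+m_{2l-1})m_{2l}\big]=ny\,(\Im m_{2l}-\Im m_{2l-1}).$$
A smooth function that is bounded below has points of arbitrarily small gradient. We can therefore arrange that $|\Im m_a-\Im m_{a'}|\le1$ for all $a$. Since $\Im m_a\,\Im m_{a'}\le1$, this gives $\Im m_a\le2$. It remains to note that $\int\rho\,d\mu^0=ny\sum_a\Im m_a$. ∎

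## 4 Proof of Theorem 2.2

We keep the martingales of Section 3 and let the vector $z$ in $A_z$ diffuse along with them. Its drift is chosen to cancel the main Itô correction in $z$. Its noise is correlated with that of the weights so as to make the mixed Itô term positive, of order at least $\sqrt n/r$. Integration in $r$ then produces the logarithm. The lemmas used in the argument are proved after it.

**Proof of Theorem 2.2.** *Step 1. The domain.* Put
$$\varepsilon=n^{-1/100},\qquad Z=\{z:\ |z_i|\le c_0,\ \Im z_i\ge\varepsilon\text{ for all }i\},$$
where $c_0\le1/2$ is the constant of Lemma 4.2. Let $\mathcal U$ be the set of matrices $A_z+H(W)+B$, where $z\in Z$, the $W^l$ are real with $\|W^l\|\le C_0$, and $B$ is complex symmetric with $\|B\|<c_1\varepsilon$. This set is open and convex.

By Lemma 4.1, for small $c_1$ the inverse $\mathcal G$ exists on $\mathcal U$ and
$$\|\mathcal G\|\le C/\varepsilon,\qquad0\le r\le1.\tag{4.1}$$
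Integrating the closed form $\operatorname{Tr}(G\,dB)$, we extend $F$ holomorphically to $\mathcal U$ from the part where the imaginary part is negative. The identities (3.1)–(3.4) persist. From now on
$$G=G(A_z+H_t,r),\qquad G^0=G(A_z,1),\qquad r=1-t.$$
By continuity $\Im m_a\ge0$. Thus (3.2) and Lemma 4.2 give
$$\Im z_i\,|G_{ii}|^2\le\Im G_{ii},\qquad|G^0_{ii}|\le C,\qquad\Im G^0_{ii}\ge c,\qquad i\in I_{2L}.\tag{4.2}$$

*Step 2. The diffusion.* For $i\in I_{2L}$ put
$$w_i=G_{ii}+G^0_{ii},\qquad s_i=2/\Im w_i\le C.$$
Define a real matrix $T$, with rows $i\in I_{2L}$ and columns $(j,k)\in\mathcal E$, by
$$T_{i,jk}=-\big(s_i\sigma_{jk}/n\big)^{1/2}\,\Im\,\partial_{U_{jk}}G_{ii}.\tag{4.3}$$
Let $\beta=(\beta_{jk})$, let $\beta'$ be an independent $n$-dimensional Brownian motion, and put $\lambda=n^{-1/2}/(r+\varepsilon)$.

Until time $t_0=1-\sqrt\varepsilon$, keep all coordinates of $z$ equal to $i(\sqrt\varepsilon+\varepsilon)$. Afterwards let
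$$dz_i=-\frac{w_i}{\Im w_i}\,dt+s_i^{1/2}\,d\hat\beta_i,\qquad d\hat\beta=(TT^T+\lambda^2)^{-1/2}(T\,d\beta+\lambda\,d\beta').\tag{4.4}$$
Then $\Im z_i=r+\varepsilon$ and $d\langle\hat\beta_i,\hat\beta_j\rangle=\delta_{ij}\,dt$.

We stop the process if $\|H_t\|$ exceeds $C_0$ or if some $|\Re z_i|$ reaches $\varepsilon^{1/5}$. Before that time $z\in Z$, and the coefficients are adapted, bounded and Lipschitz in $\Re z$, with constants depending on $n$. Hence (4.4) has a unique strong solution.

By (4.2), $|w_i|/\Im w_i\le C(r+\varepsilon)^{-1/2}$, so the total drift of $\Re z_i$ is at most $C\varepsilon^{1/4}$. Its quadratic variation is at most $C\sqrt\varepsilon$. Therefore, apart from an event of probability at most $2n\exp(-c\varepsilon^{-1/10})$, the process runs until $t=1$ on $\Omega_n'$.

*Step 3. Itô's formula.* By (3.3), (3.4) and (4.1),
$$\partial_{z_i}h_t(A_z)=-(G_{ii}-G^0_{ii}),\qquad\partial_{z_i}^2h_t(A_z)=-(G_{ii}-G^0_{ii})\,w_i+O(n^{-1}\varepsilon^{-4}).$$
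The drift of $z_i$ is $-s_iw_i/2$. Its contribution cancels that of the quadratic variation of $z_i$, up to an error whose sum over $i$ is $O(\varepsilon^{-4})$.

By (4.3) and (4.4), the imaginary part of the mixed term in $z$ and $X$ is $\kappa_t\,dt$, where
$$\kappa_t=\operatorname{Tr}\,T^T(TT^T+\lambda^2)^{-1/2}T\ge0.$$
We conclude that
$$\Im h_1(A_{z(1)})=\int_{t_0}^1\kappa_t\,dt+\int_0^1\Im b_t\,dt+\mathcal M_1+O(\varepsilon^{-4}),\tag{4.5}$$
where $b_t$ is given by (3.8) and $\mathcal M$ is a continuous martingale.

We estimate the terms on $\Omega_n'$. Lemma 4.3 and (4.1) give
$$\sum_{i=1}^N|G_{ii}-G_{ii}^0|^2\le Cn^{0.54},\qquad\text{hence}\qquad\sum_{i=1}^N|G_{ii}|^2\le Cn.$$
At good times the first term of (3.8) is therefore $O(\sqrt n)$, now without the factor $1/r$. By (4.1) the other two terms are $O(\varepsilon^{-2})$. Thus $\int_0^1|b_t|\,dt\le C\sqrt n$.

The same estimates give $\langle\mathcal M\rangle_1\le C\varepsilon^{-2}+Cn^{0.54}$. Hence $|\mathcal M_1|\le\sqrt n$, apart from an event of probability at most $2\exp(-cn^{0.46})$.

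At good times with $\varepsilon\le r\le\sqrt\varepsilon$, Lemma 4.4 shows that $T$ has at least $cn$ singular values above $c\lambda$. Then $\kappa_t\ge cn\lambda\ge c\sqrt n/r$, and (4.5) yields
$$\Im h_1(A_{z(1)})\ge c\sqrt n\int_\varepsilon^{\sqrt\varepsilon}\frac{dr}r-C\sqrt n\ge c\sqrt n\log n.\tag{4.6}$$

*Step 4. Return to real matrices.* Write $z(1)=x+i\varepsilon$, where a scalar added to a vector is added to each coordinate. For $\eta>0$, the function $\zeta\mapsto\Im h_1(A_{x+\zeta}-i\eta)$ is harmonic in $\Im\zeta>-\eta$ and bounded by $\pi N$. Apply Poisson's formula at $\zeta=i\varepsilon$ and let $\eta\downarrow0$. By dominated convergence,
$$\Im h_1(A_{x+i\varepsilon})=\int_{\mathbb R}\delta_n(A_{x+s})\,\frac{\varepsilon\,ds}{s^2+\varepsilon^2}.$$
Every $A_{x+s}$ is 2-block. By the bound of Theorem 2.1 (i), which holds on $\Omega_n'$, the region $|s|>\varepsilon^{1/5}$ contributes $O(\varepsilon^{4/5}\sqrt n\log n)$. Hence (4.6) implies that $\delta_n(A_{x+s})\ge c\sqrt n\log n$ for some $|s|\le\varepsilon^{1/5}$.

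The existence of such a vector $x+s$ is a property of the weights alone. The exceptional probabilities are summable in $n$, and the theorem follows. ∎

**Lemma 4.1.** *Let $Y=H(Y^1,\dots,Y^L)$, where $Y^l\in M_n(\mathcal A)$ and $\|Y^l\|\le C_0+2$. Let $\max_i|z_i|\le1/2$. If $(A_z+Y)g=f$, then*
$$\|g\|\le C(\|P_ag\|+\|f\|)\qquad\text{for every }a.\tag{4.7}$$
*If also $\Im z_i\ge\varepsilon$ for all $i$, then $\|(A_z+Y)^{-1}\|\le C/\varepsilon$.*

**Proof.** For $g=(u_1,v_1,\dots,u_L,v_L)$, the components of $f$ are
$$(Y^1)^*v_1-u_1,\qquad(Y^{l+1})^*v_{l+1}-v_l,\qquad Y^lu_l-u_{l+1},\qquad Y^Lu_L-(E_0+\operatorname{diag}z)v_L,$$
where $l<L$. In the cyclic list $v_L,\dots,v_1,u_1,\dots,u_L,v_L$, the norm of each vector is thus at most $C$ times the sum of $\|f\|$ and the norm of its predecessor. This proves (4.7).

The imaginary part of $(g,f)$ gives $\varepsilon\|v_L\|^2\le\|g\|\|f\|$. Together with (4.7), this yields $\|g\|\le C\|f\|/\varepsilon$. The same argument applies to the adjoint, so the operator is invertible. ∎

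**Lemma 4.2.** *There is $c_0>0$ such that $A\mapsto G(A,1)$ continues holomorphically from $\Im A<0$ to the ball $\|A-A_0\|<2c_0$. On this ball $\|G(A,1)\|\le C$, $\Im m_a\ge c$ for all $a$, and $\Im G(A,1)_{ii}\ge c$ for $i\in I_{2L}$.*

**Proof.** Write $p_l=m_{2l-1}$ and $q_l=m_{2l}$. For $B=A_0$ and $r=1$, equation (3.1) reduces to
$$p_1=\frac{-1}{1+q_1},\qquad q_L=\frac{-1}{E_0+p_L},\qquad p_{l+1}=\frac{p_l}{1-p_lq_{l+1}},\qquad q_l=\frac{q_{l+1}}{1-p_lq_{l+1}}\quad(l<L).$$
It follows that $\xi=1+p_lq_l$ does not depend on $l$. The system is then equivalent to
$$p_l=-\xi^l,\qquad q_l=-\xi^{L+1-l}/E_0,\qquad\xi^{L+1}=E_0(\xi-1).$$
By (2.2), $\xi=e^{-i\pi/(2L+1)}$ is a root. For this root all $p_l$ and $q_l$ have positive imaginary parts.

Apply the same elimination to the linearized system. A null vector is determined by the variation $\dot\xi$, which satisfies $((L+1)\xi^L-E_0)\dot\xi=0$. Since $\xi^L$ is not real, the solution is nondegenerate.

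For general $A$ the equations are
$$m_a=n^{-1}\operatorname{Tr}P_a\Big(A-\sum_bm_{b'}P_b\Big)^{-1}.$$
Their right sides are holomorphic and bounded, uniformly in $n$, in a fixed neighborhood of $A_0$ and of the above solution. At $A=A_0$ they do not depend on $n$. The implicit function theorem gives a holomorphic solution on a ball of fixed radius. The stated bounds follow on shrinking the ball, because $G_{ii}=q_L$ for $i\in I_{2L}$ at its center. By the uniqueness in Proposition 3.1 (i), this solution equals $G(A,1)$ when $\Im A<0$. ∎

The next lemma extracts information on individual entries from the upper bound (3.10). Since that bound is uniform in $z$, the dependence of $z(t)$ on the weights causes no difficulty. Put $I^*=I_{2L-1}\cup I_{2L}$ and $P=P_{2L}$.

**Lemma 4.3.** *On $\Omega_n'$, for all $t\in[0,1]$ and $z\in Z$,*
$$\sum_{i=1}^N|G_{ii}-G^0_{ii}|\le n^{0.53},\qquad\Im m_a\ge c,\qquad|m_a|+|\partial_Pm_a|\le C.$$
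*Moreover, there is a set $\mathcal I\subset I^*$ with $|I^*\setminus\mathcal I|\le n^{0.9}$ such that, for distinct $i,j\in\mathcal I$,*
$$|G_{ij}|\le n^{-1/3},\qquad|G_{ii}-G^0_{ii}|\le n^{-1/3},\qquad|\partial_PG_{ii}|\le C.\tag{4.8}$$

**Proof.** Call a complex symmetric matrix $B$ *admissible* if its nonzero off-diagonal entries form a matching on $I^*$. For such $B$, the matrix $A_z+B$ is 4-block. Put $\omega=\varepsilon/\log n$. We claim that
$$|h_t(A_z+B)|\le C\sqrt n\log n\qquad\text{for admissible }B\text{ with }\|B\|\le\omega.\tag{4.9}$$
Consider
$$f(\zeta)=h_t(A_z+B-2i\omega-c_1\varepsilon\zeta/2),\qquad|\zeta|\le1.$$
For $\Im\zeta\ge0$ the argument lies in $\mathfrak A_4$, so $|f|\le C\sqrt n\log n$ by (3.10). By (4.1) we have $|f'|\le Cn$, and so $|f|\le Cn$ on the whole disc.

In the lower half-disc, the harmonic measure of the arc seen from $\zeta_0=-4i\omega/(c_1\varepsilon)$ is $O(1/\log n)$. The two-constants theorem therefore gives $|f(\zeta_0)|\le C\sqrt n\log n$. This is (4.9).

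Now let $B$ be admissible with $\|B\|\le1$. Cauchy's estimates for $h_t(A_z+\zeta_1B+\zeta_2P)$ on $|\zeta_1|,|\zeta_2|\le\omega/2$ give
$$|\operatorname{Tr}B(G-G^0)|+|\operatorname{Tr}B\,\partial_P(G-G^0)|\le C\omega^{-2}\sqrt n\log n\le n^{0.53}.\tag{4.10}$$
Taking $B$ diagonal with suitable phases bounds both $\sum_i|G_{ii}-G^0_{ii}|$ and $\sum_i|\partial_P(G-G^0)_{ii}|$ by $n^{0.53}$. Lemma 4.2 and Cauchy's estimate give $\|\partial_PG^0\|\le C$. The first assertions follow, and the last two bounds in (4.8) fail for at most $2n^{0.53+1/3}$ indices.

By (3.1), the restriction of $G^0$ to $I^*\times I^*$ is diagonal. Take a maximal matching in the graph on $I^*$ whose edges are the pairs with $|G_{ij}|>n^{-1/3}$. Apply (4.10) to a matrix of phases supported on this matching. It shows that the matching covers at most $n^{0.53+1/3}$ vertices. By maximality, removing these vertices destroys all edges. ∎

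**Lemma 4.4.** *On $\Omega_n'$, let $t$ be good with $\varepsilon\le r\le\sqrt\varepsilon$. Let $z\in Z$ satisfy $\Im z_i=r+\varepsilon$ for all $i$. Then $T$ has at least $cn$ singular values larger than $c/(r\sqrt n)$.*

**Proof.** By (3.4), the matrix $(-\Im\,\partial_{U_{jk}}G_{ii})$ equals $(2\Im(G_{ij}G_{ik}))$ plus a matrix of rank at most $4L$. Deleting rows and columns does not increase singular values, and $s_i\ge c$ for $i\in\mathcal I\cap I_{2L}$. It therefore suffices to find $cn$ singular values above $c/r$ for the matrix
$$\Theta_{i,jk}=\sigma_{jk}^{1/2}\,\Im(G_{ij}G_{ik}),\qquad i,j\in\mathcal I\cap I_{2L},\quad k\in\mathcal I\cap I_{2L-1}.$$
Put $\Gamma=\Theta\Theta^T$. By the Schwarz inequality, at least $(\operatorname{Tr}\Gamma)^2/(4\operatorname{Tr}\Gamma^2)$ eigenvalues of $\Gamma$ are at least $\operatorname{Tr}\Gamma/2n$. So it is enough to prove
$$\operatorname{Tr}\Gamma^2\le Cnr^{-4},\qquad\operatorname{Tr}\Gamma\ge cnr^{-2}.\tag{4.11}$$
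By (3.2) and Lemma 4.3,
$$cr^{-1}\Im G\le G^*G\le Cr^{-1}\Im G.\tag{4.12}$$
The same holds for $GG^*$, by complex conjugation.

*The first bound in (4.11).* Let $x$ be a real vector supported on $\mathcal I\cap I_{2L}$, and let $V=\operatorname{diag}x$. Then
$$(x,\Gamma x)\le C\|GVG\|_2^2=C\operatorname{Tr}(VG^*GVGG^*)\le Cr^{-2}\sum_{i,j}x_ix_j(\Im G_{ij})^2.$$
The trace of the square is monotone on positive semidefinite matrices. Hence (4.8) gives
$$\operatorname{Tr}\Gamma^2\le Cr^{-4}\sum_{i,j\in\mathcal I}|G_{ij}|^4\le Cr^{-4}(n+n^{2/3}).$$

*The second bound in (4.11).* Fix $i\in\mathcal I\cap I_{2L}$ and let $g=Ge_i$. By (4.2), (4.8) and (4.12), we have $c/r\le\|g\|^2\le C/r$. Equation (3.1) gives
$$(A_z+H_t)g=e_i+r\sum_am_{a'}P_ag,$$
and the right side has bounded norm. Since $r\le\sqrt\varepsilon\to0$, inequality (4.7) shows that $\|P_ag\|^2\ge c/r$ for every $a$.

Next, apply (3.4) with $U=P$. Lemma 4.3 and the bound $|(GP_aG)_{ii}|\le\|g\|^2$ give
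$$\Big|\sum_{j\in I_{2L}}g_j^2\Big|=|(GPG)_{ii}|\le|\partial_PG_{ii}|+Cr\|g\|^2\le C.$$
From the identity
$$2(\Im g_jg_k)^2=|g_j|^2|g_k|^2-\Re(g_j^2g_k^2)\tag{4.13}$$
we now obtain
$$\sum_{j\in I_{2L}}\sum_{k\in I_{2L-1}}(\Im g_jg_k)^2\ge\tfrac12\|P_{2L-1}g\|^2\big(\|Pg\|^2-C\big)\ge cr^{-2}.$$

Sum this inequality over $i$. It remains to restrict the indices and insert the factors $\sigma_{jk}$.

- The terms with $j=i$ contribute at most $Cn/r$. We discard them.
- By (4.1), the terms with $j\notin\mathcal I$ or $k\notin\mathcal I$ contribute at most $Cr^{-1}n^{0.9}\varepsilon^{-2}$. We discard them too.
- In the remaining terms $|g_j|,|g_k|\le n^{-1/3}$. The vectors $(g_j^2)$ and $(g_k^2)$ thus have norms at most $Cn^{-1/3}r^{-1/2}$. Since $t$ is good, (4.13) shows that inserting $\sigma_{jk}$ changes the sum by at most $C\sqrt n\,n^{-2/3}/r$ for each $i$.

All three total errors are $o(nr^{-2})$. This proves (4.11) and the lemma. ∎
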